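# A Jacobian Error of π Is Enough to Generate Anything: Exact Reward Certificates for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Beltran-Velez et al. (2026) showed that a velocity field can have arbitrarily small flow matching loss while its ODE sampler outputs only low-reward samples. The Jacobian error of their field diverges, which suggests that controlling Jacobians on the training data might repair the problem. We determine exactly how much it repairs. For regular targets $q$ in any dimension $d\ge2$, a law $p$ is a weak limit of sampler outputs with vanishing loss and root-mean-square Jacobian error at most $J$ if and only if
$$4\int\arcsin^2\sqrt{(1-dp/dq)_+}\;dq\;\le\;J^2 .$$
The worst-case gap for continuous rewards in $[0,1]$ is therefore $\sin^2(J/2)$ for $J\le\pi$, and at $J=\pi$ every law can be generated. At positive loss we prove a dimension-free certificate that is quadratic in the Jacobian error and does not involve the Lipschitz constant of the learned field. Finally, a bound on the $m$-th moment of the Jacobian error, $m\geq 2$, restores convergence to $q$ if and only if $m>d$.

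## 1 Introduction

Flow matching fits a velocity field by regression on noised data and then samples by integrating that field (Lipman et al., 2023; Albergo et al., 2023). Beltran-Velez et al. (2026) ask whether a small regression error forces the model and the data to agree on the expectation of a reward. Their Proposition 3.1 answers in the negative: a thin moving shell can sweep almost all trajectories into a low-reward region while barely affecting the loss. Their Proposition 3.2 recovers a guarantee, but requires the error to be small everywhere or along the model's own trajectories. Simulation-free training measures neither quantity.

Training can measure derivatives on the noised data, and these expose the shell: as it gets thinner, its mean-square Jacobian error tends to infinity. Existing theory also points to derivatives. A small Jacobian or divergence error bounds the total variation error (G. Li et al., 2024; Y. Huang et al., 2026), and Jacobian penalties have been proposed as a safeguard for ODE samplers (Cont, 2026).

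Two questions follow. **(1)** Does the failure persist when the Jacobian error stays bounded? **(2)** How much reward can be lost at a given Jacobian error?

We answer both by identifying every law that the sampler can approach as the loss vanishes (Theorem 3.1). The answer is an explicit divergence that depends only on the fraction of data mass missing at each point. It does not depend on where that mass goes, on the dimension $d\ge2$, or on the interpolation schedule. It yields the exact worst-case gap for every continuous reward (Corollary 3.2). The construction behind it works under the hypotheses of Beltran-Velez et al. It strengthens their counterexample to spatially smooth fields with bounded Jacobian error and an arbitrary prescribed output (Proposition 3.3).

In the other direction, we prove a certificate in terms of errors measured only under the training marginals (Theorem 3.4). Its dependence on the Jacobian error is quadratic and optimal, whereas total variation can be of first order (Proposition 3.5). Section 4 applies these results to Jacobian-regularized training.

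## 2 Preliminaries

**Flow Matching.** Let $\alpha,\beta$ be a $C^1$ schedule, positive on $(0,1)$, with $\alpha(0)=\beta(1)=0$ and $\alpha(1)=\beta(0)=1$. For independent $Z\sim q$ and $G\sim\mathcal N(0,I_d)$, let $q_t$ be the law of $\alpha(t)Z+\beta(t)G$, and let
$$v^*(x,t)=\mathbb E[\dot\alpha Z+\dot\beta G\mid \alpha Z+\beta G=x].$$
The flow $\Phi_{a,t}$ of $v^*$ carries $q_a$ to $q_t$. For a learned field $v$, the sampler solves $\dot X_t=v(X_t,t)$ from $X_0\sim q_0$, and $p_v$ denotes the law of $X_1$. We use the same symbol for a law and its density.

**Regularity.** Unless stated otherwise, we assume the following.

> **(R)** The densities $q_t$ are positive. Both $q_t$ and $v^*$, with all their $x$-derivatives, are jointly continuous on $\mathbb R^d\times[0,1]$. There are constants $L,\kappa$ with $\|\nabla v^*\|_{\rm op}\le L$ and $-\nabla^2\log q_t\preceq\kappa^2I$.

For example, (R) holds when $Z=Z_0+\tau G'$, with $Z_0$ bounded, $G'$ an independent standard Gaussian and $\tau>0$. Indeed, with $\varsigma^2=\beta^2+\tau^2\alpha^2$,
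$$v^*=\frac{\dot\varsigma}{\varsigma}x+\Big(\dot\alpha-\alpha\frac{\dot\varsigma}{\varsigma}\Big)\mathbb E[Z_0\mid x],\qquad \nabla\,\mathbb E[Z_0\mid x]=\frac{\alpha}{\varsigma^2}\operatorname{Cov}(Z_0\mid x),\qquad-\nabla^2\log q_t\preceq\varsigma^{-2}I .$$

A field $v$ is *admissible* if $v$ and $\nabla v$ are jointly continuous and $\nabla v$ is bounded. This bound only makes the flow well defined, and it enters none of our estimates. A *smooth perturbation* is a field with compact support in $\mathbb R^d\times(0,1)$ whose $x$-derivatives of all orders are jointly continuous.

**Training Errors.** Write $\|\cdot\|_{t,m}$ for the $L^m(q_t)$ norm at time $t$, using the Euclidean norm for vectors and the Frobenius norm for matrices. Put $\|\cdot\|_t=\|\cdot\|_{t,2}$. For $w=v-v^*$, the velocity error and the Jacobian error are
$$\varepsilon(v)=\int_0^1\|w\|_t\,dt,\qquad J(v)=\int_0^1\|\nabla w\|_t\,dt .$$
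The excess flow matching loss is $\int_0^1\|w\|_t^2\,dt$, which is at least $\varepsilon(v)^2$.

## 3 Understanding the Limits of Jacobian Control

For a finite measure $p$, let $dp/dq$ be the density of its absolutely continuous part with respect to $q$. The fraction of data mass that $p$ lacks at a point is $\theta_p=(1-dp/dq)_+$. Define
$$k(\theta)=2\arcsin\sqrt\theta,\qquad \mathcal D(p\,|\,q)=\Big(\int k(\theta_p)^2\,dq\Big)^{1/2},\qquad S(J)=\sin\frac{\min\{J,\pi\}}2 .$$
Note that $\mathcal D\le\pi$ always. Our main result says that $\mathcal D(p\,|\,q)$ is exactly the Jacobian error needed to output $p$ at vanishing loss.

**Theorem 3.1 (Reachable laws).** *Let $d\ge2$ and $J\ge0$, and let $p$ be a probability measure on $\mathbb R^d$. The following are equivalent.*

1. *$\mathcal D(p\,|\,q)\le J$.*
2. *There are admissible $v_n$ with $\varepsilon(v_n)\to0$, $\limsup_nJ(v_n)\le J$, and $p_{v_n}\to p$ weakly.*
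3. *There are smooth perturbations $w_n$ with $\sup_t\|w_n\|_t\to0$, $\limsup_n\sup_t\|\nabla w_n\|_t\le J$, and $p_{v^*+w_n}\to p$ weakly.*

The underlying mechanism is compression. A field with small loss can displace a fixed amount of mass only after packing it into a set that the training marginals barely see. Packing a local fraction $\theta$ costs $k(\theta)$. Once the mass is packed, moving it costs nothing in the limit. Proofs for this section are in Appendix B.

**Corollary 3.2 (Worst-case reward gap).** *Let $d\ge2$ and $J>0$, and let $r:\mathbb R^d\to[0,1]$ be continuous. Define*
$$G_r(J)=\lim_{\varepsilon\downarrow0}\ \sup\big\{\mathbb E_q[r]-\mathbb E_{p_v}[r]:\ v\text{ admissible},\ \varepsilon(v)\le\varepsilon,\ J(v)\le J\big\}.$$
*Then, with $\theta$ ranging over measurable functions with values in $[0,1]$,*
$$G_r(J)=\sup\Big\{\int\theta\,(r-\inf r)\,dq:\ \int k(\theta)^2dq\le J^2\Big\}.$$
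*In particular $S(J)^2(\mathbb E_q[r]-\inf r)\le G_r(J)\le S(J)^2$, and $\sup_rG_r(J)=S(J)^2$.*

So $\pi$ is the smallest budget at which the gap can approach $1$. The construction itself does not need (R).

**Proposition 3.3 (No certificate under bounded Jacobian error).** *Let $d\ge2$ and $0<a<b<1$. In place of (R), assume only that $\Phi_{a,t}$ is a $C^1$ diffeomorphism of $\mathbb R^d$ for each $t\in[a,1]$. For every probability measure $p$ there are smooth perturbations $w_n$, vanishing for $t\notin[a,b]$, such that*
$$\sup_t\|w_n\|_t\to0,\qquad\limsup_n\sup_t\|\nabla w_n\|_t\le\frac{\mathcal D(p\,|\,q)}{b-a}\le\frac\pi{b-a},\qquad p_{v^*+w_n}\to p\ \text{ weakly}.$$

The flow hypothesis is that of the radial-shell construction of Beltran-Velez et al. Suppose a measurable reward in $[0,1]$ is at most $\eta$ on a ball, and let $p$ be the point mass at its center. Then the limiting expected reward is at most $\eta$. This is their conclusion, now with bounded Jacobian error.

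Their score version follows too. The score $s^*$ satisfies $v^*=(\dot\alpha/\alpha)x+\gamma s^*$ with $\gamma=\beta^2(\dot\alpha/\alpha-\dot\beta/\beta)$. If $\inf_{[a,b]}|\gamma|>0$, the field $s^*+w_n/\gamma$ has vanishing error and bounded Jacobian error, and it induces the same sampler.

We next bound the gap at positive loss.

**Theorem 3.4 (Dimension-free certificate).** *Let $d\ge1$, let $v$ be admissible, and write $\varepsilon=\varepsilon(v)$ and $J=J(v)$. For every $L_r$-Lipschitz reward $r:\mathbb R^d\to[0,1]$,*
$$\big|\mathbb E_{p_v}[r]-\mathbb E_q[r]\big|\ \le\ \Big(S(J+\kappa\varepsilon)+\sqrt{2L_re^L\varepsilon}\Big)^2\ \le\ \tfrac12(J+\kappa\varepsilon)^2+4L_re^L\varepsilon .$$

Here $L$ is the Lipschitz constant of the true field. As $\varepsilon\to0$ the first bound tends to $S(J)^2$, which is optimal for $d\ge2$ by Corollary 3.2 and its proof. No argument that passes through total variation can give this quadratic dependence.

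**Proposition 3.5 (Total variation is of first order).** *For $d\ge1$, every admissible $v$ satisfies $\operatorname{TV}(p_v,q)\le S(J(v)+\kappa\varepsilon(v))$. For each $J\in(0,\pi)$ there are admissible $v_n$ with $\varepsilon(v_n)\to0$, $\limsup_nJ(v_n)\le J$ and $\operatorname{TV}(p_{v_n},q)\to S(J)$.*

For example, at vanishing loss and $J=0.2$, total variation can be about $0.1$, while no fixed continuous reward in $[0,1]$ changes by more than $0.01$.

## 4 Implications: Jacobian-Regularized Training

**Penalized objectives.** The error $J(v)$ involves the unknown field $v^*$. A practical objective penalizes $\nabla v$ itself. Up to an additive constant, it is
$$F_\lambda(v)=\int_0^1\big(\|v-v^*\|_t^2+\lambda\|\nabla v\|_t^2\big)\,dt .$$
For small $\lambda$, the guarantee is decided by the ratio of the optimization error to $\lambda$.

**Corollary 4.1 (What a Jacobian penalty certifies).** *Let $d\ge2$, $J\ge0$ and $\lambda_n\downarrow0$. A probability measure $p$ is the weak limit of $p_{v_n}$ for some admissible $v_n$ with*
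$$\limsup_n\frac{F_{\lambda_n}(v_n)-\inf F_{\lambda_n}}{\lambda_n}\le J^2$$
*if and only if $\mathcal D(p\,|\,q)\le J$. The infimum is over admissible fields.*

An optimization error of $o(\lambda)$ thus leaves $q$ as the only possible limit. An error of $(\pi^2+o(1))\lambda$ allows every law.

**Higher moments.** One might hope that a bound on a higher moment of the Jacobian error removes the failure. It does so only above the dimension.

**Theorem 4.2 (Moment threshold).** *Let $m\in[2,\infty)$.*

1. *If $m\le d$, every probability measure is a weak limit of laws $p_{v^*+w_n}$, where the $w_n$ are smooth perturbations with $\sup_t\|w_n\|_t\to0$ and $\sup_t\|\nabla w_n\|_{t,m}\le2m$.*
2. *If $m>d$, and admissible $v_n$ satisfy $\varepsilon(v_n)\to0$ and $\sup_n\int_0^1\|\nabla(v_n-v^*)\|_{t,m}\,dt<\infty$, then $p_{v_n}\to q$ weakly.*

Part 2 with $m=2$ also settles the case omitted from Theorem 3.1: in dimension one, $q$ is the only reachable law for every finite $J$. Proofs are in Appendix C.

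## 5 Related Work

**Counterexamples for ODE Samplers.** The closest result is the construction of Beltran-Velez et al. (2026), and we borrow their use of the true flow as a coordinate system. G. Li et al. (2024) and R. Li et al. (2024) show that score accuracy does not control total variation, and Example 7 of arXiv:2612.42058 does the same for KL. Those examples move samples by a vanishing distance, so a fixed continuous reward does not detect them. Zhou (2026) exhibits Euler schemes whose moments diverge although their laws converge weakly.

**Guarantees from Derivative Control.** Benton et al. (2024) bound the Wasserstein error exponentially in the Lipschitz constant of the learned field. D. Z. Huang et al. (2025) obtain a total variation bound under uniform control of its first two derivatives. G. Li et al. (2024) prove a bound with error terms $\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jacobi}$, up to logarithms, and Y. Huang et al. (2026) bound total variation using a divergence loss. These last two bounds are linear in the derivative error, while Theorem 3.4 is quadratic and has the optimal constant at vanishing loss. It does not subsume them: it concerns Lipschitz rewards and exact integration, and it uses a different Jacobian norm.

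Jacobian penalties along model trajectories were used by Finlay et al. (2020). Cont (2026) recommends such penalties together with uniform bounds on compression. Theorem 4.2 shows that, for $m\le d$, a Sobolev bound without a compression bound is insufficient.

**Sobolev Geometry of Flows.** Khesin et al. (2013) showed that, through square roots of densities, the $L^2$ norm of the divergence measures length on a sphere. Our constant $\pi$ is their diameter of the space of densities, up to normalization. Squeezing strips and then transporting small sets cheaply is the strategy of Jerrard and Maor (2019), in Sobolev norms of order below one, where squeezing is also free. Bauer and Maor (2021) study when diffeomorphism groups have finite Sobolev diameter. For $W^{1,m}$ fields with $m<d$, Brué et al. (2021) and Kumar (2023) construct nonunique trajectories, the latter by collapsing the domain onto a Cantor set. What we add is the exact price of squeezing in the $H^1$ norm, the matching lower bound through Lemma B.4, and the resulting certificates.

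## 6 Conclusions

At vanishing loss, the Jacobian error of a flow model acts as a budget for removing mass from the data distribution. Removal has an explicit cost, relocation is free, and a budget of $\pi$ pays for everything. Two questions remain: the optimal cost for moments $2<m\le d$, and whether the same divergence governs perturbations that are required to be gradients.

# Appendix

## A Limitations

**Scope of the theory.** All results are worst-case statements about exactly integrated ODEs. They do not address discretization, stochastic samplers, or the errors that trained networks typically make.

**Regularity and constants.** The certificates use (R), which excludes singular data unless they are smoothed. Theorem 3.4 retains the factor $e^L$ on the velocity error. We do not claim that its lower-order terms, or the constant $2m$ in Theorem 4.2, are optimal.

## B Proofs for Section 3: Understanding the Limits of Jacobian Control

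We first give the construction, then the certificates, and finally the lower bound on the Jacobian error.

### B.1 Compressing and relocating mass

To cover Theorem 4.2 at the same time, define for $m\ge2$
$$k_m(\theta)=\int_0^\theta\big(V^{1-m}+(1-V)^{1-m}\big)^{1/m}dV .$$
Then $k_2=k$. Also $k_m(1)<\int_0^1(V^{1/m-1}+(1-V)^{1/m-1})\,dV=2m$.

**Proposition B.1.** *Let $2\le m\le d$. Assume either the hypotheses of Proposition 3.3, or (R) with $[a,b]=[0,1]$. For every probability measure $p$ there are smooth perturbations $w_n$, vanishing for $t\notin[a,b]$, such that $\sup_t\|w_n\|_t\to0$, $p_{v^*+w_n}\to p$ weakly, and*
$$\limsup_n\sup_t\|\nabla w_n\|_{t,m}\le\frac1{b-a}\Big(\int k_m(\theta_p)^m\,dq\Big)^{1/m}.$$

The case $m=2$ proves Proposition 3.3 and the implication $1\Rightarrow3$ of Theorem 3.1.

*Intuition.* A rapidly oscillating field squeezes a fraction $\theta$ of the mass into thin sheets while hardly moving any particle. This is the only stage that costs anything. The sheets have tiny volume, so they can be contracted cheaply to finitely many points. Points have zero $W^{1,m}$ capacity when $m\le d$, so they can then be moved cheaply as well.

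*Proof.* Put $T=b-a$, $\mu=q_a$ and $\Phi_t=\Phi_{a,t}$. The density $\mu$ is smooth, positive and bounded. Under either hypothesis, the $x$-derivatives of $v^*$ are jointly continuous on $\mathbb R^d\times[a,b]$; for $t\in(0,1)$ this follows from Gaussian smoothing. The same is then true of $\Phi_t$ and $\Phi_t^{-1}$.

**Step 1: Change coordinates and simplify the target.** Let $Y_t=\Phi_t^{-1}(X_t)$, so that $Y_a\sim\mu$ and $X_1=\Phi_1(Y_b)$. The perturbation $w(x,t)=D\Phi_t(y)u(y,t)$, where $y=\Phi_t^{-1}(x)$, produces the dynamics $\dot Y_t=u(Y_t,t)$. If $u$ is supported in a ball $K$, the chain rule and $q_t=(\Phi_t)_\#\mu$ give
$$\|w\|_t+\|\nabla w\|_{t,m}\le C_K\|u(\cdot,t)\|_{W^{1,m}(\mathbb R^d)} .\tag{B.1}$$

The law $\nu=(\Phi_1^{-1})_\#p$ has the form
$$\nu=(1-\theta)\mu+\Big(\int\theta\,d\mu\Big)\nu_0,\qquad\theta=\theta_p\circ\Phi_1,$$
for some probability measure $\nu_0$. If $\theta=0$ almost everywhere, take $w_n=0$. Otherwise, approximate $\theta$ in $L^1(\mu)$ by step functions, and approximate $\nu_0$ weakly by finitely supported laws. The resulting measures converge weakly to $\nu$. The integrals $\int k_m(\theta)^md\mu$ converge too, because $k_m$ is bounded and continuous.

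By a diagonal argument, we may thus assume that $\nu_0$ has finitely many atoms, say $N$, and that $\theta=\sum_j\theta_j\mathbf 1_{Q_j}$. Here the $Q_j$ are finitely many disjoint open cubes and $\theta_j\in(0,1)$. Fix a closed ball $K$ containing the closed cubes and the atoms in its interior, and let $D=(\int k_m(\theta)^md\mu)^{1/m}$.

It suffices to find, for each small $\delta>0$, a smooth perturbation with
$$\sup_t\|w\|_t\le\delta,\qquad\sup_t\|\nabla w\|_{t,m}\le\frac D{T-3\delta}+\delta,\qquad d_{\rm BL}(\operatorname{Law}(Y_b),\nu)\le C_d\,\delta .\tag{B.2}$$
The distance $d_{\rm BL}$ is the supremum of the difference of integrals over $1$-Lipschitz functions bounded by $1$.

Split $[a,b]$ into consecutive intervals $I_1,I_2,I_3$ of lengths $T-2\delta,\delta,\delta$. Fix $0<\eta<\min_j\theta_j$. Step 4 will require $\eta$ to be below a threshold depending only on $\delta,m,d,K$ and the constant in (B.1).

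**Step 2: Compress an arc of the circle.** Choose smooth $V_j:I_1\to[\eta,\theta_j]$, constant near both ends and going from $\theta_j$ to $\eta$, with
$$\Big|\frac d{dt}k_m(V_j(t))\Big|\le\frac{k_m(\theta_j)}{T-3\delta}.$$
Define a $1$-periodic field on the line by
$$\tilde g_j(z,t)=\begin{cases}\dot V_j\,z/V_j,&0\le z\le V_j,\\ \dot V_j\,(1-z)/(1-V_j),&V_j\le z\le1.\end{cases}$$
Its flow maps $[0,\theta_j]$ onto $[0,\eta]$. Direct integration gives $\|\partial_z\tilde g_j\|_{L^m(0,1)}=|\frac d{dt}k_m(V_j)|$.

Let $g_j$ be a mollification of $\tilde g_j$ in $z$. Mollifying does not increase this norm. Since $\tilde g_j$ is uniformly Lipschitz in $z$, the mollified flows converge uniformly to its flow. We may therefore assume that the flow of $g_j$ maps $[0,\theta_j]$ into $(-\eta,2\eta)$.

**Step 3: Squeeze mass into sheets during $I_1$.** Choose open cubes $Q_j'$ with closure in $Q_j$ and $\sum_j\mu(Q_j\setminus Q_j')\le\delta$. Choose $\chi_j\in C_c^\infty(Q_j;[0,1])$ equal to $1$ near $\overline{Q_j'}$. Let $y^1$ be the first coordinate of $y=\Phi_t^{-1}(x)$, and let $\mathbf n=\nabla_xy^1$, which never vanishes. For $0<\ell\le1$ set
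$$w(x,t)=\ell\sum_j\chi_j(y)\,g_j(y^1/\ell,t)\,\frac{\mathbf n}{|\mathbf n|^2}.$$
As $\ell\to0$, with all earlier choices fixed, we have uniformly
$$w=O(\ell),\qquad\nabla w=\sum_j\chi_j(y)\,\partial_zg_j(y^1/\ell,t)\,\frac{\mathbf n\mathbf n^\top}{|\mathbf n|^2}+O(\ell).$$
The matrix $\mathbf n\mathbf n^\top/|\mathbf n|^2$ has Frobenius norm $1$. Periodic averaging then gives
$$\|\nabla w\|_{t,m}^m\to\sum_j\Big(\int\chi_j^m\,d\mu\Big)\|\partial_zg_j(\cdot,t)\|_{L^m(0,1)}^m\le\Big(\frac D{T-3\delta}\Big)^m .$$
The convergence is uniform in $t$, because the periodic functions involved form a compact family in the uniform norm. So the first two bounds of (B.2) hold on $I_1$ for small $\ell$.

Every particle moves by $O(\ell)$ in the $Y$ coordinate. For small $\ell$, a particle starting in $Q_j'$ therefore stays where $\chi_j=1$. Since $\dot Y^1=\mathbf n\cdot w$, its rescaled coordinate $Y^1/\ell$ follows the flow of $g_j$ exactly.

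Call a particle *marked* if it starts in the open set
$$A=\bigcup_j\{y\in Q_j':\ y^1/\ell\in\mathbb Z+(0,\theta_j)\}.$$
Let $U$ be the image of $A$ at the end of $I_1$. It is open, and it lies in $K\cap\{y^1/\ell\in\mathbb Z+(-\eta,2\eta)\}$. Hence its volume satisfies
$$|U|\le C_K'\eta,\tag{B.3}$$
with a constant independent of $\ell$.

As $\ell\to0$, the restriction $\mu|_A$ converges weakly to $\sum_j\theta_j\mu|_{Q_j'}$. Fix $\ell$ so small that, in addition, no particle moves by more than $\delta$ during $I_1$, and
$$\Big|\mu(A)-\int\theta\,d\mu\Big|\le2\delta,\qquad d_{\rm BL}\big(\mu|_{A^c},(1-\theta)\mu\big)\le2\delta .\tag{B.4}$$

**Step 4: Contract the sheets to points during $I_2$.** Let $\mu_1$ be the law of $Y$ at the end of $I_1$. It has a continuous positive density, and $\mu_1(U)=\mu(A)$. By Vitali's covering theorem, there are finitely many disjoint closed balls $B_i=B(y_i,\rho_i)\subset U$, with $\rho_i\le1$, that cover $U$ up to $\mu_1$-mass $\delta$. Take them so small that $\mu_1(B_i)\le\delta/N$ and the density of $\mu_1$ varies by at most a factor $2$ on each.

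The inner balls $B_i'=B(y_i,(1-\delta)\rho_i)$ satisfy $\mu_1(B_i\setminus B_i')\le2d\delta\,\mu_1(B_i)$. They therefore contain all the marked mass except at most $(2d+1)\delta$.

Fix $\psi\in C_c^\infty(B(0,1);[0,1])$ equal to $1$ on $B(0,1-\delta)$. For a number $R_*\in(0,1)$ to be chosen in Step 5, let $R:I_2\to[R_*,1]$ be smooth, constant near both ends, and go from $1$ to $R_*$ with $|\dot R|\le2/\delta$. Set
$$u(y,t)=\frac{\dot R}R\sum_i(y-y_i)\,\psi\Big(\frac{y-y_i}{\rho_iR}\Big).$$
A particle at $y\in B_i'$ follows the path $y_i+R(t)(y-y_i)$ and ends in $B(y_i,R_*)$. Unmarked particles lie outside $U$ and do not move.

We have $|u|+|\nabla u|\le C_\delta/R$, and $u$ is supported on a set of volume at most $R^d|U|$. Using $m\le d$ and (B.3),
$$\|u(\cdot,t)\|_{W^{1,m}}^m\le C_\delta^mR^{d-m}|U|\le C_\delta^mC_K'\,\eta .$$
This bound is independent of $\ell$, of the balls and of $R_*$. We take $\eta$ in Step 1 small enough that (B.1) gives $\|w\|_t+\|\nabla w\|_{t,m}\le\delta$ on $I_2$.

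**Step 5: Move the points during $I_3$.** Let $M=\sum_i\mu_1(B_i')$. Lay the masses $\mu_1(B_i')$ end to end along $[0,M]$, and partition this interval according to the weights of $\nu_0$. Assign each ball to the atom whose subinterval contains its left endpoint. Each atom then receives its share of $M$ up to an error $\delta/N$.

Choose destinations $z_i$ in the interior of $K$, each within $\delta$ of its assigned atom. Since $d\ge2$, we can arrange that $z_i-z_{i'}$ is never a nonpositive multiple of $y_i-y_{i'}$ for $i\ne i'$. Let $\sigma$ increase smoothly from $0$ to $1$ on $I_3$ and be constant near both ends. The points $c_i(t)=y_i+\sigma(t)(z_i-y_i)$ are then distinct at every time.

Choose $0<\omega\le\delta$ so small that the balls $B(c_i(t),\omega)$ are disjoint and contained in $K$ for every $t$. Require also that the $\omega$-neighborhood of the segments $[y_i,z_i]$ has $\mu_1$-mass at most $\delta$. This is possible because segments are null sets when $d\ge2$.

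There are functions $\xi\in C_c^\infty(B(0,\omega);[0,1])$, equal to $1$ near the origin, with arbitrarily small $W^{1,m}$ norm. To see this, take $0<\rho<\rho'<\omega$ and mollify
$$\min\Big\{1,\frac{\log_+(\rho'/|y|)}{\log(\rho'/\rho)}\Big\}.$$
The integral of the $d$-th power of its gradient is a constant times $(\log(\rho'/\rho))^{1-d}$. Choose $\rho'$ small and then $\rho$ much smaller. Hölder's inequality covers $m<d$.

Now set
$$u(y,t)=\sum_i\dot c_i(t)\,\xi(y-c_i(t)),$$
with $\xi$ chosen so that (B.1) gives $\|w\|_t+\|\nabla w\|_{t,m}\le\delta$ on $I_3$. Finally, choose $R_*<\omega$ so that $\xi=1$ on $B(0,R_*)$. No earlier choice depends on $R_*$. Each contracted inner ball is translated rigidly and ends within $2\delta$ of its atom.

**Step 6: Identify the output.** Each of the three fields vanishes near the ends of its time interval, so together they form a smooth perturbation. The first two bounds of (B.2) have been verified.

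Apart from mass $\delta$, unmarked particles move only during $I_1$, and by at most $\delta$. By (B.4), their final distribution is within $O(\delta)$ of $(1-\theta)\mu$ in $d_{\rm BL}$. Apart from mass $(2d+1)\delta$, marked particles end within $2\delta$ of their assigned atoms. Since $|M-\int\theta\,d\mu|\le(2d+3)\delta$, their final distribution is within $O(d\delta)$ of $(\int\theta\,d\mu)\nu_0$. This gives the third bound. ∎

### B.2 The density ratio as a path on a sphere

From here on we assume (R). Fix an admissible $v$ with rollout $X_t\sim p_t$, and set
$$w=v-v^*,\qquad h=\operatorname{div}w+w\cdot\nabla\log q_t,\qquad H(v)=\int_0^1\|h\|_t\,dt .$$
The first lemma is the usual isometry for a weighted divergence.

**Lemma B.2.** *We have $\|h\|_t^2\le\|\nabla w\|_t^2+\kappa^2\|w\|_t^2$. Hence $H(v)\le J(v)+\kappa\varepsilon(v)$.*

*Proof.* For smooth compactly supported $w$, two integrations by parts give
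$$\int h^2dq_t=-\int w\cdot\nabla h\,dq_t=\int\operatorname{tr}\big((\nabla w)^2\big)dq_t-\int w^\top(\nabla^2\log q_t)\,w\,dq_t .$$
Use $\operatorname{tr}(A^2)\le\|A\|_F^2$ and (R). Mollification extends the inequality to compactly supported $C^1$ fields. Cutoffs and Fatou's lemma give the general case. ∎

**Lemma B.3.** *Let $f_t=\sqrt{q_t(X_t)/p_t(X_t)}$. Then $f_0=1$, and for every measurable $F\ge0$,*
$$\dot f_t=\tfrac12h(X_t,t)f_t,\qquad\mathbb E[f_t^2F(X_t)]=\int F\,dq_t .\tag{B.5}$$
*Thus $(f_t)$ is a path of length $H(v)/2$ on the unit sphere of $L^2$.*

*Proof.* The flow of $v$ consists of $C^1$ diffeomorphisms, so $p_t>0$ and the second identity holds. Along the rollout, Liouville's formula gives $\frac d{dt}\log p_t(X_t)=-\operatorname{div}v$. The continuity equation for $q_t$ gives $\frac d{dt}\log q_t(X_t)=-\operatorname{div}v^*+w\cdot\nabla\log q_t$. Subtracting proves the first identity. ∎

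A trajectory is strongly compressed when $f_t$ is small. Different trajectories can be compressed at different times and can expand again afterwards, so we need a maximal inequality.

**Lemma B.4 (Maximal inequality on the sphere).** *Let $(g_t)_{t\in[0,1]}$ be a nonnegative process with $C^1$ sample paths, $\mathbb E[g_t^2]=1$ for all $t$, and length $\Lambda=\int_0^1\|\dot g_t\|_{L^2}dt<\infty$. For $s\in(0,\frac12)$, let $B=\{g_t>sg_0\text{ for all }t\in[0,1]\}$. Then*
$$\mathbb E[g_0^2\mathbf 1_{B^c}]\le\frac{S(2\Lambda)^2}{1-2s}.$$

*Intuition.* Freeze each sample path when it first drops to $sg_0$. The correlation of the frozen process with $g_0$ obeys the same differential inequality as the cosine of a spherical distance.

*Proof.* We may assume $\Lambda<\pi/2$. Let $\tau=\inf\{t:g_t\le sg_0\}$, with $\inf\emptyset=\infty$. Then $B^c=\{\tau\le1\}$, and $g_\tau=sg_0$ on this event. Define
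$$\theta_t=\mathbb E[g_0^2\mathbf 1_{\tau\le t}],\qquad b_t=\mathbb E[g_0g_t\mathbf 1_{\tau>t}],\qquad M_t=\mathbb E[g_0g_{t\wedge\tau}]=b_t+s\theta_t .$$
Cauchy–Schwarz gives $b_t\le\sqrt{1-\theta_t}\le1-\theta_t/2$. Therefore
$$M_t^2=b_t^2+\theta_t(2sb_t+s^2\theta_t)\le b_t^2+2s\theta_t .\tag{B.6}$$

The path $g$ is absolutely continuous in $L^2$ and has constant norm, so $\mathbb E[g_t\dot g_t]=0$ for almost every $t$. By Fubini's theorem, $M$ is absolutely continuous with
$$\dot M_t=\mathbb E[g_0\mathbf 1_{\tau>t}\,\dot g_t]=\mathbb E\big[(g_0\mathbf 1_{\tau>t}-b_tg_t)\,\dot g_t\big].$$
The factor in parentheses has squared $L^2$ norm $1-\theta_t-b_t^2$. By (B.6) this is at most $1-M_t^2$. Hence
$$|\dot M_t|\le\sqrt{1-M_t^2}\;\|\dot g_t\|_{L^2}.$$
For $0<c<1$ it follows that $|\frac d{dt}\arccos(cM_t)|\le\|\dot g_t\|_{L^2}$. Integrate, use $M_0=1$, and let $c\uparrow1$ to obtain $M_1\ge\cos\Lambda$. Applying (B.6) once more,
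$$\cos^2\Lambda\le b_1^2+2s\theta_1\le1-(1-2s)\theta_1 .\qquad∎$$

### B.3 The certificates

*Proof of Theorem 3.4.* Fix $s\in(0,\frac12)$, and write $S=S(J+\kappa\varepsilon)$. Apply Lemma B.4 to $g=f$. By Lemmas B.2 and B.3, the event $B=\{f_t>s\text{ for all }t\}$ satisfies $\mathbb P(B^c)\le S^2/(1-2s)$.

On $B$, the rollout error is controlled by the training error. Indeed, by (B.5),
$$\mathbb E[\mathbf 1_B|w(X_t,t)|]\le s^{-1}\,\mathbb E[f_t|w(X_t,t)|]\le s^{-1}\|w\|_t .$$
Let $X_t^*=\Phi_{0,t}(X_0)$. Grönwall's inequality gives $|X_1-X_1^*|\le e^L\int_0^1|w(X_t,t)|\,dt$. Since $X_1^*\sim q$ and $0\le r\le1$,
$$|\mathbb E_{p_v}[r]-\mathbb E_q[r]|\le\mathbb P(B^c)+L_r\,\mathbb E[\mathbf 1_B|X_1-X_1^*|]\le\frac{S^2}{1-2s}+\frac{2L_re^L\varepsilon}{2s}.$$
The infimum over $s$ is $(S+\sqrt{2L_re^L\varepsilon})^2$. The second bound follows from $\sin x\le x$ and $(x+y)^2\le2x^2+2y^2$. ∎

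*Proof of Proposition 3.5.* We may assume $H(v)<\pi$. Length on the sphere is at least spherical distance, so
$$\int\sqrt{p_vq}=\mathbb E[f_0f_1]\ge\cos(H(v)/2).$$
The upper bound follows from $\operatorname{TV}^2\le1-(\int\sqrt{p_vq})^2$ and Lemma B.2.

For sharpness, use only Steps 2 and 3 of Proposition B.1, which do not require $d\ge2$. Take $m=2$, $[a,b]=[0,1]$, and one cube of $\mu$-mass at least $1-\delta$. Let $V$ go from $V_+$ to $V_-$, where $V_\pm=(1\pm S(J))/2$. Since $k(V_+)-k(V_-)=J$, the Jacobian error can be made at most $J/(1-3\delta)+\delta$.

The marked set has mass at least $V_+-O(\delta)$ for small $\ell$. With a fine enough mollification, it is carried into $\{y^1/\ell\in\mathbb Z+(-\delta,V_-+\delta)\}$. The $\mu$-mass of this set tends to $V_-+2\delta$ as $\ell\to0$. Total variation is invariant under $\Phi_{0,1}$, so it is at least $S(J)-O(\delta)$. Let $\delta\to0$. ∎

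### B.4 The Jacobian error needed to reach a law

**Proposition B.5.** *Let $v_n$ be admissible with $\varepsilon(v_n)\to0$. Suppose $p_{v_n}$ converges to a measure $p$ of mass at most one, against all compactly supported continuous functions. Then $\mathcal D(p\,|\,q)\le\liminf_nJ(v_n)$.*

*Intuition.* We apply Lemma B.4 to a localized copy of $f_t$. Localizing in the coordinate of the true flow keeps the path exactly on the sphere, and adds only $O(\varepsilon)$ to its length.

*Proof.* Write $\Phi_t=\Phi_{0,t}$, $\mu=q_0$, $\nu=(\Phi_1^{-1})_\#p$ and $Y_t=\Phi_t^{-1}(X_t)$. Since $\Phi_t^{-1}$ is $e^L$-Lipschitz,
$$|\dot Y_t|\le e^L|w(X_t,t)| .\tag{B.7}$$

**Step 1: Bound the mass lost from one test function.** Let $\psi\in C_c^\infty$ be nonnegative with $\mu(\psi^2)=1$. For an admissible $v$, define
$$g_t=\psi(Y_t)f_t,\qquad H_\psi(v)=\int_0^1\|(\psi\circ\Phi_t^{-1})\,h\|_t\,dt .$$
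By (B.5), $\mathbb E[g_t^2]=\mu(\psi^2)=1$. Moreover,
$$\dot g_t=\tfrac12h(X_t,t)\,g_t+f_t\,\nabla\psi(Y_t)\cdot\dot Y_t .$$
By (B.5) and (B.7), the length $\Lambda$ of $g$ satisfies $2\Lambda\le H_\psi(v)+C_\psi\varepsilon(v)$.

Let $B$ be the event of Lemma B.4. On $B$ we have $\psi(Y_0)\le\psi(Y_t)f_t/s$ for all $t$. Hence
$$\mathbb E[\mathbf 1_B\,\psi(Y_0)|Y_1-Y_0|]\le\frac{e^L\|\psi\|_\infty}s\int_0^1\mathbb E[f_t|w(X_t,t)|]\,dt\le\frac{e^L\|\psi\|_\infty}s\,\varepsilon(v).$$
Combine this with Lemma B.4 and the pointwise inequality
$$\psi(Y_1)^2\ge\psi(Y_0)^2-2\operatorname{Lip}(\psi)\,\psi(Y_0)|Y_1-Y_0| ,$$
applied on $B$. We obtain
$$\mathbb E[\psi(Y_1)^2]\ge1-\frac{S\big(H_\psi(v)+C_\psi\varepsilon(v)\big)^2}{1-2s}-\frac{C_\psi'\,\varepsilon(v)}s .$$
Apply this to $v_n$, let $n\to\infty$, and then let $s\downarrow0$. The result is $1-\nu(\psi^2)\le S(\liminf_nH_\psi(v_n))^2$. By homogeneity, every nonzero nonnegative $\psi\in C_c^\infty$ therefore satisfies
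$$\mu(\psi^2)^{1/2}\;k\Big(\Big(1-\frac{\nu(\psi^2)}{\mu(\psi^2)}\Big)_+\Big)\le\liminf_nH_\psi(v_n).\tag{B.8}$$

**Step 2: Sum over a partition.** Let $J_\infty=\liminf_nJ(v_n)$. For finitely many functions $0\le\psi_i\le1$ with disjoint supports, Minkowski's inequality and Lemma B.2 give
$$\Big(\sum_iH_{\psi_i}(v)^2\Big)^{1/2}\le H(v)\le J(v)+\kappa\varepsilon(v).$$
Square (B.8), sum over $i$, and let the $\psi_i$ increase to the indicators of distinct open dyadic cubes of side $2^{-j}$. Then let the number of cubes grow. This yields
$$\sum_Q\mu(Q)\,k\Big(\Big(1-\frac{\nu(Q)}{\mu(Q)}\Big)_+\Big)^2\le J_\infty^2,$$
where the sum is over all such cubes.

By the Lebesgue differentiation theorem for measures, for almost every $y$ the ratio $\nu(Q)/\mu(Q)$ on the cube containing $y$ tends to $d\nu/d\mu(y)$ as $j\to\infty$. Fatou's lemma gives $\mathcal D(\nu\,|\,\mu)\le J_\infty$. Finally, $\mathcal D(\nu\,|\,\mu)=\mathcal D(p\,|\,q)$ because $\Phi_1$ is a diffeomorphism. ∎

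*Proof of Theorem 3.1.* Proposition B.1 gives $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate, and Proposition B.5 gives $2\Rightarrow1$. ∎

*Proof of Corollary 3.2.* Put $\tilde r=r-\inf r$. Choose $v_n$ with $\varepsilon(v_n)\to0$ and $J(v_n)\le J$ whose gaps tend to $G_r(J)$. Along a subsequence, $p_{v_n}$ converges to a measure $p$ in the sense of Proposition B.5. Hence $\int k(\theta_p)^2dq\le J^2$. Since $\tilde r$ is continuous and nonnegative,
$$\liminf_n\mathbb E_{p_{v_n}}[\tilde r]\ge\int\tilde r\,dp\ge\int\tilde r\,(1-\theta_p)\,dq .$$
Thus $G_r(J)\le\int\theta_p\,\tilde r\,dq$.

For the converse, note that $k^2$ is convex, because the Taylor coefficients of $\arcsin^2\sqrt\theta$ are nonnegative. Given a feasible $\theta$, a number $c\in(0,1)$ and a point $z$, let
$$p=(1-c\theta)q+c\Big(\int\theta\,dq\Big)\delta_z .$$
Then $\theta_p=c\theta$ and $\mathcal D(p\,|\,q)^2\le cJ^2<J^2$. Theorem 3.1 gives $G_r(J)\ge c\int\theta\,(r-r(z))\,dq$. Letting $c\uparrow1$ and $r(z)\downarrow\inf r$ proves the formula.

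By Jensen's inequality, every feasible $\theta$ has $\int\theta\,dq\le S(J)^2$. The constant $\theta=S(J)^2$ is feasible. These two facts give the stated bounds. The Lipschitz rewards $r(x)=\min\{1,N|x|\}$, with $N\to\infty$, show that $\sup_rG_r(J)=S(J)^2$. ∎

## C Proofs for Section 4: Jacobian-Regularized Training

*Proof of Corollary 4.1.* Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q_t(dx)\,dt)$, and let $P=\|\nabla v^*\|^2$. Expanding the square,
$$\frac{F_\lambda(v)}\lambda-P=\frac{\|w\|^2}\lambda+\|\nabla w\|^2+2\langle\nabla v^*,\nabla w\rangle .\tag{C.1}$$

Suppose $F_{\lambda_n}(v_n)/\lambda_n$ is bounded. Then $\|w_n\|\to0$, and $\|\nabla w_n\|$ is bounded. For a smooth compactly supported matrix field $A$, integration by parts gives $|\langle A,\nabla w_n\rangle|\le C_A\|w_n\|\to0$. Such fields are dense, so $\nabla w_n\to0$ weakly. The last term of (C.1) therefore tends to zero.

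Since $\inf F_\lambda\le F_\lambda(v^*)=\lambda P$, this applies to fields within $\lambda_n^2$ of the infimum. It shows that $\inf F_{\lambda_n}/\lambda_n\to P$. Consequently, whenever $F_{\lambda_n}(v_n)/\lambda_n$ is bounded,
$$\frac{F_{\lambda_n}(v_n)-\inf F_{\lambda_n}}{\lambda_n}=\frac{\|w_n\|^2}{\lambda_n}+\|\nabla w_n\|^2+o(1).\tag{C.2}$$

If the left side has limit superior at most $J^2$, then $\varepsilon(v_n)\le\|w_n\|\to0$ and $\limsup_nJ(v_n)\le\limsup_n\|\nabla w_n\|\le J$. Theorem 3.1 gives $\mathcal D(p\,|\,q)\le J$.

Conversely, take the sequence in part 3 of Theorem 3.1. Pass to a subsequence whose $n$-th term satisfies $\|w_n\|^2\le\lambda_n/n$. Then (C.2) gives the required bound. ∎

*Proof of Theorem 4.2.* Part 1 follows from Proposition B.1 and $k_m(1)<2m$, after discarding finitely many terms.

For part 2, Morrey's inequality for $m>d$ gives, for every $0<\rho\le1$,
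$$|w(x,t)|\le C\big(\rho^{-d/2}\|w(\cdot,t)\|_{L^2(B(x,\rho))}+\rho^{1-d/m}\|\nabla w(\cdot,t)\|_{L^m(B(x,\rho))}\big).$$
The density $q_t$ is bounded below on $B(0,R+1)\times[0,1]$. With $w_n=v_n-v^*$, we therefore have
$$\int_0^1\sup_{|x|\le R}|w_n(x,t)|\,dt\le C_R\Big(\rho^{-d/2}\varepsilon(v_n)+\rho^{1-d/m}\int_0^1\|\nabla w_n\|_{t,m}\,dt\Big).$$
Letting $n\to\infty$ and then $\rho\to0$ shows that the left side tends to zero for every $R$.

Fix an initial point and let $R=1+\sup_t|X_t^*|$. Until the rollout of $v_n$ leaves $B(0,R)$, Grönwall's inequality bounds its distance from $X_t^*$ by $e^L$ times the left side above. For large $n$ this bound is below $1$, so the rollout never leaves the ball. Its endpoint thus converges to $X_1^*$. This holds for every initial point, and so $p_{v_n}\to q$ weakly. ∎
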